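# The Price of Unknown Curvature in Multi-task Non-smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ convex tasks with $n$ samples each and a common minimizer, when only an unknown set of $k$ tasks has strongly convex risk. In one dimension we determine the minimax error up to universal constants for all $m,n,k$, and attain it with a tuning-free procedure that learns the task weights. The rate has infinitely many phase transitions. It can be polynomially faster than equal-weight data fusion and polynomially slower than the rate for smooth losses. For fixed $n$, consistency is possible exactly when $k\gg m^{2^{-n}}$. In general dimension we determine the rate up to logarithmic factors.

## 1 INTRODUCTION

Datasets that point to the same decision need not be equally useful for finding it. Several stores may share an optimal order quantity, while only some of them often see demand near that quantity. The cost curves of the others are almost flat, and their data mostly add noise.

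Lam, Wang, Wu and Zhang (2022) fuse non-smooth empirical risks $f_1,\dots,f_m$ by solving

$$\min_{\theta_1,\dots,\theta_m,\beta}\ \sum_{j=1}^m w_j\big[f_j(\theta_j)+\lambda\|\theta_j-\beta\|_2\big].\tag{1}$$

The weights are meant to express how informative each task is. Their statistical analysis sets $w_j=1$ and gives all population risks comparable curvature. Non-smoothness then costs at most logarithmic factors.

We ask how well the weights can be learned when the curvatures differ. For a smooth loss, one can read the curvature from the empirical Hessian. For the check loss, that Hessian vanishes almost everywhere, and curvature shows only in the frequency of kinks. At the resolution that fusion aims for, even an informative task may have no kink at all.

Suppose that $k$ of the tasks are strongly convex. In one dimension, an oracle that knows them has error of order $(kn)^{-1/2}$. Without the oracle, we prove that the minimax error is of order $\min\{1,R_1\}$, where

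$$R_1=\frac1{\sqrt{kn}}+\frac1n\min_{v\in\{1,\dots,n\}}v\left[\frac nk\Big(\frac mn\Big)^{2^{-v}}\right]^{1/v}.$$

The term $v=1$ corresponds to data pooling. Each further term corresponds to using only the tasks with at least $v-1$ kinks in a small window. For example, when $k=n^2$ and $m=n^3$ the errors compare as follows.

| Procedure | Error |
|---|---|
| One informative task alone | $n^{-1/2}$ |
| Program (1), equal weights, any $\lambda$ | at least $n^{-1}$ |
| Minimax, non-smooth losses | $n^{-5/4}$ |
| Achievable for smooth losses, or with the oracle | $n^{-3/2}$ |

The lower bound holds for newsvendor problems with bounded demand densities. Thus non-smooth sample losses have a polynomial statistical cost even when every population risk has a Lipschitz gradient.

### 1.1 Related Work

Program (1) comes from Duan and Wang (2023), who treat smooth losses. Both they and Lam et al. (2022) require local strong convexity of every related task. Tian, Li and Avella Medina (2026) study the limits of multi-task learning under contamination. Kim (2026) removes eigenvalue lower bounds for linear and generalized linear models by putting empirical second-moment matrices in the penalty. For the check loss, those matrices do not determine the curvature.

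Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) show that oracle rates can be unattainable for classification tasks with a common optimal classifier. Their constructions hide good sources among noisy ones and use a number of tasks at least exponential in $n$. The latter paper asks for the best adaptive rate. We answer the analogous question in a convex model, where a polynomial gap already appears with polynomially many tasks. We do not settle their classification problem.

Our benchmark is modeled on the subset-of-signals problem of Liang and Yuan (2020), in which each source gives one Gaussian observation of unknown variance. Compton and Valiant (2024) determine its rate up to logarithms, and Han, Shetty and Shkrob (2026) give an empirical Bayes solution. Compton and Valiant observe that sources able to mask the signals must themselves be informative. Our upper bound iterates a dichotomy of this kind, and our lower bound builds a matching hierarchy of masking tasks.

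Several tools are classical. The weights rest on the binomial form of the identity of Robbins (1956), and empirical Bayes weighting of estimating equations appears in Lindsay (1985). The recursion resembles the layered induction of Azar et al. (1999). The multivariate estimator follows the construction from tests in Birgé (2006).

### 1.2 Notation

The letters $c,C,c_1,C_1,\dots$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $[n]=\{1,\dots,n\}$, and $\Theta$ for the closed unit ball of $\mathbb R^d$. We set $\|X\|_{\psi_2}=\sup_{r\ge1}r^{-1/2}(\mathbb E|X|^r)^{1/r}$. For a vector, we also take the supremum over unit directions.

## 2 PROBLEM FORMULATION

Task $j\in[m]$ has samples $\xi_{j1},\dots,\xi_{jn}$ from a law $\mathcal P_j$, and all samples are independent. The loss $\ell(\theta,\xi)$ is convex in $\theta\in\mathbb R^d$ and has a measurable subgradient $l(\theta,\xi)$. Put

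$$f_j(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,\xi_{ji}),\qquad F_j(\theta)=\mathbb Ef_j(\theta).$$

We describe the procedure for $d=1$ and $|l|\le1$. Appendix C.4 gives the multivariate version.

**Counts.** Draw independent $\omega_{ji}$ uniformly from $[-1,1]$. Given a window $(a,b)$, call $\xi_{ji}$ *lower* if $\omega_{ji}\le l(a,\xi_{ji})$, *upper* if $\omega_{ji}>l(b,\xi_{ji})$, and *inside* otherwise. Let $L_j,U_j,N_j$ be the respective counts for task $j$. For $\ell=|\xi-\theta|$, they count the observations below, above and inside the window.

**Weights.** Let $V=\min\{n,\lceil\log_2\log_2(4m)\rceil\}$ and $\nu=n+V^2$. With $0/0=0$, define

$$T_v=\sum_{j=1}^m(N_j+1)^2\,\mathbf 1\{N_j\ge v\},\qquad Q_v=\min\Big\{\frac{T_v^2}{nT_{v-1}},\ \frac{T_v}{\nu}\Big\}.$$

Let $\hat v$ be the smallest maximizer of $Q_v$ over $v\in[V]$, and set

$$w_j=(N_j+1)\,\mathbf 1\{N_j\ge\hat v-1\},\qquad Z=\sum_{j=1}^m w_j(L_j-U_j).\tag{2}$$

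The window answers *left* if $Z\ge0$, and *right* otherwise.

**Center.** Start from $[-1,1]$ and update the current interval $[u,u+4h]$ as follows.

- If the window $(u+h,u+2h)$ answers left, keep $[u,u+2h]$.
- Otherwise, if $(u+2h,u+3h)$ answers right, keep $[u+2h,u+4h]$.
- Otherwise keep $[u+h,u+3h]$.

After $\lceil\log_2(2mn)\rceil$ rounds, let $\hat\beta$ be the midpoint. This takes $O(mn\log(2mn))$ operations and has no tuning parameter.

**Individual estimates.** As in (1), shrink each task toward the center:

$$\hat\theta_j\in\operatorname*{argmin}_{\theta\in\Theta}\{f_j(\theta)+\lambda|\theta-\hat\beta|\}.\tag{3}$$

## 3 EXAMPLES

### 3.1 Newsvendor Problem

The cost $\tau(\xi-\theta)^++(1-\tau)(\theta-\xi)^+$ has $|l|\le1$. A store's risk is $\rho$-strongly convex on $\Theta$ if its demand density is at least $\rho$ there. The remaining stores may have any demand laws with the same, or a nearby, $\tau$-quantile. Atoms and gaps are allowed.

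### 3.2 Quantile Regression and Support Vector Machines

The check loss of $y-x^\top\theta$ and the hinge loss $(1-yx^\top\theta)^+$ have subgaussian subgradients when $x$ is subgaussian. Their curvature depends on the probability mass near the regression plane or the margin. It can differ greatly between tasks with identical covariate laws.

## 4 THEORETICAL ANALYSIS

The results below follow from two theorems on counts, stated in Appendix A. Appendix C contains the proofs for this section.

**Assumption 1 (Concentration).** For all $\theta$ and $j$, $\|l(\theta,\xi)\|_{\psi_2}\le1$ under $\mathcal P_j$. In statements restricted to $d=1$, we assume $|l|\le1$.

**Assumption 2 (Curvature).** There is a set $S\subseteq[m]$ with $|S|\ge k\ge1$ such that $F_j$ is $\rho$-strongly convex on $\Theta$ for each $j\in S$.

**Assumption 3 (Task Relatedness).** For some $\theta^*$, each $F_j$ has a global minimizer $\theta_j^*\in\Theta$ with $\|\theta_j^*-\theta^*\|_2\le\delta$.

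These assumptions force $\rho\le1$. Define

$$K=\frac k{nd},\qquad M=\frac m{nd},\qquad R_d=\sqrt{\frac d{kn}}+\frac1n\min_{v\in[n]}v\Big(\frac{M^{2^{-v}}}{K}\Big)^{1/v}.\tag{4}$$

**Theorem 1 (Adaptivity).** Let $d=1$ and let Assumptions 1–3 hold. For every $t\ge1$, with probability at least $1-e^{-t}$,

$$|\hat\beta-\theta^*|\le\delta+CtR_1/\rho.$$

The procedure does not use $S$, $k$, $\rho$, $\delta$ or $t$.

**Theorem 2 (Personalization).** Under the same assumptions, the following holds with probability at least $1-4me^{-n\lambda^2/2}$. Every $\hat\theta_j$ lies between $\hat\beta$ and $\theta_j^*$, and $|\hat\theta_j-\theta_j^*|\le2\lambda/\rho$ for all $j\in S$.

Take $\lambda=\sqrt{2(t+\log(4m))/n}$. With probability at least $1-2e^{-t}$, every task then has error at most $2\delta+CtR_1/\rho$. Tasks in $S$ also keep the single-task rate, up to a logarithm, however large $\delta$ is.

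**Theorem 3 (Minimax Lower Bound).** Let $n,d\ge1$, $1\le k\le m$ and $\rho\le1/8$. There is a loss with the following property. For every estimator $\tilde\beta$, some tasks satisfying Assumptions 1–3 with $\delta=0$ give

$$\mathbb P\big(\|\tilde\beta-\theta^*\|_2\ge c\min\{1,R_d/\rho\}\big)\ge c.$$

For $d=1$, one can take $\ell=|\xi-\theta|$ and laws with densities bounded by $1$. If task $1$ is known to belong to $S$, the bound holds with $\min\{R_d,\sqrt{d/n}\}$ in place of $R_d$.

**Theorem 4 (General Dimension).** Let Assumptions 1–3 hold with $\delta=0$. There is an estimator, not depending on $S$, $k$ or $\rho$, such that with probability at least $1-(2mn)^{-d}$,

$$\|\hat\beta-\theta^*\|_2\le C\log^2(2mn)\,R_d/\rho.$$

For $d=1$, $\delta=0$ and $\rho\le1/8$, Theorems 1 and 3 show that the minimax expected error is of order $\min\{1,R_1/\rho\}$. Three regimes are worth stating separately.

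**Corollary 1 (Phase Diagram).** Let $d=1$ and $\delta=0$, and fix $\rho\le1/8$.

1. Fix $\gamma\ge1$. Let $K\ge1$ and $M=K^\gamma$, and let $n$ exceed a constant depending on $\gamma$. Up to constants depending on $\gamma$ and $\rho$, the minimax error is $n^{-1}K^{-\phi(\gamma)}$. Here $\phi$ linearly interpolates the points $\big(\frac{2^{v+1}}{v+2},\frac1{v+2}\big)$, $v\ge0$, namely
$$(1,\tfrac12),\quad(\tfrac43,\tfrac13),\quad(2,\tfrac14),\quad(\tfrac{16}5,\tfrac15),\quad\dots$$
2. For fixed $n$, the minimax error tends to zero if and only if $k/m^{2^{-n}}\to\infty$.
3. For $k\le n$, the minimax error is of order
$$\min\Big\{1,\ \frac1{\sqrt{kn}}+\frac{\log\log(4+m/n)}n\Big\}.$$

By part 2, each additional sample per task halves the exponent in the required number of informative tasks. By part 3, a single informative task can be exploited at the oracle rate among $\exp(\exp(\sqrt n))$ others. In comparison, the union bound for intersecting per-task confidence intervals gives $\sqrt{\log(2m)/n}$.

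The next two results justify the other comparisons in the introduction.

**Proposition 1 (Equal Weights).** Let $d=1$, $\ell=|\xi-\theta|$ and $\rho\le1$. There are tasks satisfying Assumptions 1–3, with $\delta=0$ and $1\in S$, for which the following holds. For any fixed $\lambda>0$, with probability at least $1/64$, every solution of (1) with $w_j=1$ has both its center and its first estimate in error by at least

$$c\min\Big\{1,\ \frac1{\rho\sqrt n},\ \frac{\sqrt m}{\rho k\sqrt n}\Big\}.$$

**Proposition 2 (Smooth Losses).** Let $d=1$ and let Assumptions 1–3 hold with $\delta=0$. Suppose that every $l(\cdot,\xi)$ is $H$-Lipschitz and that $n\ge C(H/\rho)\log(2mn)$. An estimator that uses $\rho$ but not $S$ has error at most $C\rho^{-1}\sqrt{t/(kn)}$ with probability at least $1-e^{-t}-(mn)^{-1}$, for every $t\ge1$.

## 5 DISCUSSIONS

For non-smooth losses, the task weights can be learned well enough to beat equal-weight fusion polynomially, but in general not well enough to match the oracle. Formula (4) gives the cost.

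Some questions remain. The multivariate estimator takes time exponential in $d$, assumes $\delta=0$, and loses logarithmic factors. We do not treat adversarial tasks, which could imitate high curvature. Finally, the densities in the lower bound are bounded but discontinuous. Additional smoothness would let one estimate curvature from wider windows and could improve the rate.

## A RESULTS ON COUNTS

Throughout the appendices, $q=p/(1-p)$, with matching subscripts or primes.

**Theorem 5 (Comparison).** Let $(L_j,N_j,U_j)$, $j\in[m]$, be independent trinomial vectors with $n$ trials and probabilities $(\alpha_j,p_j,1-\alpha_j-p_j)$. Suppose that $\alpha_j\ge1/2$ for all $j$, and that $p_j\ge\Lambda R_d$ for at least $k$ indices, where $\Lambda\ge C$. Then the statistic (2) satisfies

$$\mathbb P(Z\le0)\le Ce^{-c\Lambda s},\qquad s=\max\{1,nd/\nu\}.$$

Exchanging $L_j$ and $U_j$ gives the mirror statement.

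For the converse, fix laws $\{\Pi_q\}_{0\le q\le1}$ such that

$$\int\frac{d\Pi_q}{d\Pi_0}\frac{d\Pi_{q'}}{d\Pi_0}\,d\Pi_0\le1+qq'.\tag{5}$$

Consider a task with parameter $p\le1/2$. Each of its $n$ observations is *inside* with probability $p$, and then has a fixed law. Otherwise it is drawn from $\Pi_q$. Its type is observed. The *null experiment* is the same, with $\Pi_0$ in place of $\Pi_q$.

**Theorem 6 (Masking).** Let $0<p_*\le\min\{cR_d,1/8\}$. There is a product prior for $(p_1,\dots,p_m)$ on $[0,p_*]^m$, not depending on $\{\Pi_q\}$, with two properties.

- With probability at least $0.999$, at least $k$ coordinates equal $p_*$.
- The Kullback–Leibler divergence of the marginal law of the data from its null counterpart is at most $d/10$.

## B PROOF OF RESULTS ON COUNTS

### B.1 Proof of Theorem 5

Note that $p_j\le1/2$. Given $N_j$, the difference $L_j-U_j$ is a sum of $n-N_j$ independent signs, each with mean $(2\alpha_j-1+p_j)/(1-p_j)\ge q_j$. Put

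$$D_v=\sum_j(N_j+1)(n-N_j)q_j\,\mathbf 1\{N_j\ge v-1\}.$$

The weights depend only on the $N_j$, and $\sum_jw_j^2=T_{\hat v-1}$. Whenever $T_{\hat v-1}>0$, Hoeffding's inequality gives

$$\mathbb P(Z\le0\mid N_1,\dots,N_m)\le\exp\Big(-\frac{D_{\hat v}^2}{2nT_{\hat v-1}}\Big).\tag{6}$$

Write $\bar T_v=\mathbb ET_v$. By Lemma 1 in Appendix D, independence and Markov's inequality, each $v\in[V]$ satisfies

$$\begin{aligned}\mathbb P(\min\{T_v,D_v\}\le c_1\bar T_v)&\le2e^{-c_1\bar T_v/\nu},\\ \mathbb P(T_v\ge C_1z)&\le e^{-z/\nu}\qquad\text{for }z\ge\bar T_v.\end{aligned}\tag{7}$$

*Step 1: $Q_{\hat v}$ is large.* Take $v$ from Lemma 2 and let $\Gamma=\max\{ndM^{2^{-v}},nd,V^2\}$. We have $s\le d$ and $nd\le\nu s\le2\Gamma$. Binomial laws increase stochastically in $p$, so $\bar T_v\ge c\Lambda\Gamma$. By (7),

$$T_v\ge c\Lambda\Gamma\tag{8}$$

except with probability $2e^{-c\Lambda s}$.

Suppose that $Q_{\hat v}\le\kappa s$ for some $\kappa\ge1$. Then every $u\in[V]$ satisfies

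$$T_u\le\max\{\sqrt{\kappa nd\,T_{u-1}},\ \kappa\nu s\}.$$

Together with $T_0\le m+T_1$, this gives $T_0\le2m+\kappa\nu s$. Induction on $u$ now yields

$$T_u\le3\kappa\max\{ndM^{2^{-u}},\nu s\},\qquad0\le u\le V.$$

In particular, $T_v\le6\kappa\Gamma$. This contradicts (8) if $\kappa=c_2\Lambda$ with $c_2$ small. Hence (8) implies $Q_{\hat v}>c_2\Lambda s$, and so $T_{\hat v}>c_2\Lambda s\nu$.

*Step 2: $D_{\hat v}\gtrsim T_{\hat v}$.* Let $z_0=c_2\Lambda s\nu/C_1$. Partition $[V]$ into the deterministic blocks

$$I_0=\{u:\bar T_u\le z_0\},\qquad I_i=\{u:2^{i-1}z_0<\bar T_u\le2^iz_0\}\quad(i\ge1).$$

Both $T_u$ and $D_u$ are non-increasing in $u$. Apply the second bound in (7) at the first index of each nonempty block. Apply the first bound at the last index of each nonempty block with $i\ge1$. Outside an event of probability at most $\sum_{i\ge0}3e^{-c2^iz_0/\nu}\le Ce^{-c\Lambda s}$,

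$$T_u<C_12^iz_0\quad(u\in I_i,\ i\ge0),\qquad D_u\ge c_12^{i-1}z_0\quad(u\in I_i,\ i\ge1).$$

Step 1 then excludes $\hat v\in I_0$, so $D_{\hat v}\ge cT_{\hat v}$. The right side of (6) is therefore at most $e^{-cQ_{\hat v}}\le e^{-c\Lambda s}$. ∎

### B.2 Proof of Theorem 6

Write $R'$ and $R''$ for the two terms of $R_d$.

If $p_*\le R'/7$, set $p_j=p_*$ for $j\le k$ and $p_j=0$ otherwise. By (5), the divergence is at most $kn(1-p_*)q_*^2\le2knp_*^2\le d/10$.

For small $c$, this case covers $R''\le7R'$. It therefore covers $m<40k$, by taking $v=1$ in (4). It also covers $M<1$: take $v=2$ if $n\ge2$, and note that $R'>1$ if $n=1$. We may thus assume

$$m\ge40k,\qquad M\ge1,\qquad p_*\le2cR''.$$

*Step 1: the prior.* Let $\epsilon=1/100$. For $0\le v\le n$ and $0\le i<n$, put

$$A_v=nd\,\epsilon^{v+1}M^{2^{-v}},\qquad g_v(p)=\binom nvp^v,\qquad r_i=\frac{i+1}{n-i}\cdot\frac{A_{i+1}}{A_i}.$$

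The ratio $A_{v+1}/A_v$ is non-decreasing in $v$ and at most $\epsilon$. The ratio $g_{v+1}(r_i)/g_v(r_i)=(n-v)r_i/(v+1)$ is decreasing in $v$. They agree at $v=i$, so

$$\frac{g_v(r_i)}{A_v}\le\frac{g_i(r_i)}{A_i}\qquad\text{for all }v.\tag{9}$$

Define a measure $\mu$ as follows.

- Put mass $20k$ at $p_*$.
- For each $i$ with $r_i\le p_*$, add mass $2^{-i-1}A_i/g_i(r_i)$ at $r_i$.
- Add mass at $0$ to make the total equal to $m$.

The last step is possible because, by (9) with $v=0$, the second step adds at most $A_0=\epsilon m$.

For $v\in[n]$ and small $c$,

$$20k\,g_v(p_*)\le20k(enp_*/v)^v\le20(2ec)^v\,ndM^{2^{-v}}\le A_v.$$

Combining this with (9) gives $\int g_v\,d\mu\le2A_v$ for $v\in[n]$. Since $(n-v)pg_v=(v+1)g_{v+1}$,

$$\int pg_v\,d\mu\le2r_vA_v,\qquad0\le v<n.\tag{10}$$

Draw the $p_j$ independently from $\mu/m$. The number equal to $p_*$ is binomial with mean at least $20k$. By Chernoff's bound, it is below $k$ with probability at most $e^{-9k}<0.001$.

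*Step 2: the divergence.* Consider one task. The types of its observations have the same law in both experiments. Given the types, with $v$ observations inside, $p$ has a posterior $\mu_v$ proportional to $g_v(p)(1-p)^{n-v}\mu(dp)$. By (5), the conditional chi-square divergence is at most

$$\iint\big[(1+qq')^{n-v}-1\big]\,\mu_v(dp)\,\mu_v(dp').$$

Because $1+qq'\le(1-p)^{-1}(1-p')^{-1}$, the integrand is at most

$$(n-v)\,pp'\,[(1-p)(1-p')]^{-(n-v)}.$$

Kullback–Leibler divergence is additive over tasks and bounded by chi-square divergence. The total is therefore at most

$$\sum_{v=0}^{n-1}(n-v)\frac{\big(\int pg_v\,d\mu\big)^2}{\int g_v(1-p)^{n-v}\,d\mu}.\tag{11}$$

For $p\le\min\{r_v,p_*\}$, we have $(1-p)^{n-v}\ge e^{-2\epsilon(v+1)}\ge2^{-v-1}$. It follows that

$$\frac{\int pg_v\,d\mu}{\int g_v(1-p)^{n-v}\,d\mu}\le2\cdot4^{v+1}r_v.$$

Indeed, if $r_v\le p_*$, the atom at $r_v$ makes the denominator at least $4^{-v-1}A_v$, and (10) applies. If $r_v>p_*$, then $\mu$ is supported below $r_v$, and the ratio is at most $2^{v+1}r_v$.

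Now use (10) again, together with $A_{v+1}^2/A_v=nd\,\epsilon^{v+3}$ and $n/(n-v)\le v+1$. The sum (11) is at most

$$\sum_{v<n}4^{v+2}(n-v)r_v^2A_v\le d\sum_{v\ge0}4^{v+2}(v+1)^3\epsilon^{v+3}\le d/10.\qquad∎$$

## C PROOF OF SECTION 4

### C.1 Proof of Theorem 1

Let $I=[\theta_-,\theta_+]$ be the convex hull of the $\theta_j^*$. In a round with quarter-length $h$, every window used has the form $(a,a+h)$, with $a\in h\mathbb Z$ and both endpoints in $(-1,1)$. Call such a window *critical* in either of two cases:

- $\theta_+<a\le\theta_++2h$, where the correct answer is left;
- $\theta_--2h\le a+h<\theta_-$, where the correct answer is right.

Each scale has at most four critical windows, and they are deterministic.

Suppose that $[u,u+4h]$ meets $I$ and the retained interval lies strictly to the right of $I$. Its left endpoint $a$ is $u+h$ or $u+2h$. In both cases $(a,a+h)$ is critical and answered right, which is wrong. The other side is symmetric. Thus the current interval keeps meeting $I$ as long as the critical windows answer correctly.

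For a critical window with $a>\theta_+$, the number $\mathbb El(a,\xi_{j1})\in\partial F_j(a)$ is non-negative. Hence $\alpha_j=(1+\mathbb El(a,\xi_{j1}))/2\ge1/2$. For $j\in S$,

$$p_j=\tfrac12\mathbb E[l(a+h,\xi_{j1})-l(a,\xi_{j1})]\ge\rho h/2.$$

By Theorem 5 and its mirror, a critical window with $h\ge CR_1/\rho$ errs with probability at most $Ce^{-c\rho h/R_1}$. The sum over dyadic $h\ge CtR_1/\rho$ is at most $e^{-t}$.

Outside these events, $\hat\beta$ lies in an interval that meets $I$ and has length at most $\max\{4CtR_1/\rho,(mn)^{-1}\}$. Finally, $(mn)^{-1}\le R_1/\rho$. ∎

### C.2 Proof of Theorem 2

The right derivative of $f_j$ at $\theta_j^*$ has non-negative mean. By Hoeffding's inequality, it exceeds $-\lambda$ except with probability $e^{-n\lambda^2/2}$. The objective in (3) is then strictly increasing to the right of $\max\{\theta_j^*,\hat\beta\}$.

If $j\in S$ and $\theta_j^*+2\lambda/\rho<1$, the right derivative at that point has mean at least $2\lambda$. It exceeds $\lambda$ except with the same probability. The objective is then strictly increasing to the right of that point.

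Repeat both arguments on the left and take a union bound. ∎

### C.3 Proof of Theorem 3

Let $p_*=c\min\{R_d,\rho\}$. For each unit vector $u$ and each $p\in[0,p_*]$, we construct a task minimized at $\theta^*=hu$, where $h\asymp p_*/\rho$ and $h\le1/2$. It will be $\rho$-strongly convex on $\Theta$ when $p=p_*$.

*Dimension one.* Take $h=p_*/\rho$ and $\ell=|\xi-\theta|$. An inside observation is uniform on $[-h,h]$. Under $\Pi_q$, the magnitude is uniform on $[h,2]$, and the sign is independent of it with mean $qu$. Then (5) holds with equality.

Since $\mathbb P(u\xi>h)=(1-p)(1+q)/2=1/2$, the point $hu$ is a median. The density is at most $1$. When $p=p_*$, it is at least $\rho/2$ on $\Theta$, which gives $F''\ge\rho$ there.

*General dimension.* Take $h=p_*/(8\rho)$ and define the convex $1$-Lipschitz functions

$$\psi(\theta)=\int_0^{\|\theta\|_2}\min\Big\{\frac r{2h},1\Big\}\,dr,\qquad\varphi(\theta)=\int_0^{\|\theta\|_2}\min\{(r-h)^+,1\}\,dr.$$

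For $\xi=(\zeta,z)$, let $\ell=\frac14[\zeta\psi(\theta)+\varphi(\theta)-z^\top\theta]$. An inside observation equals $(1,0)$. Under $\Pi_q$, we have $\zeta=0$ and $z\sim N(qu/2,I_d)$. Assumption 1 holds, and the integral in (5) equals $e^{qq'/4}\le1+qq'$.

The risk is $\frac14[p\psi+\varphi-pu^\top\theta/2]$, and its gradient vanishes at $hu$. Where it exists, its Hessian is at least $pI_d/(8h)$ for $\|\theta\|_2<2h$, and at least $I_d/8$ for $2h<\|\theta\|_2\le1$. The gradient is Lipschitz, so the risk is $\rho$-strongly convex on $\Theta$ when $p=p_*$.

*Conclusion.* Draw $u$ uniformly from the unit sphere, and draw the $p_j$ from the prior of Theorem 6, independently of $u$. In the null experiment, the data are independent of $u$.

Given the estimate, the event $E=\{\|\tilde\beta-hu\|_2\le h/2\}$ confines $u$ to a cap $\{u^\top e\ge\sqrt3/2\}$ with $\|e\|_2=1$. A cap $\{u^\top e\ge a\}$ has measure at most $\exp(-da^2/2)$ (Ball, 1997, Lemma 2.2). So $E$ has null probability at most $\exp(-3d/8)$.

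If its true probability were at least $0.99$, data processing would make the divergence at least $0.99\cdot3d/8-0.06>d/5$. This contradicts Theorem 6, so $\mathbb P(E^c)>0.01$. Discard the prior event, of probability at most $0.001$, on which fewer than $k$ coordinates equal $p_*$. Some admissible configuration then has $\mathbb P(E^c)\ge0.009$.

For the last assertion, also require $p_*\le c\sqrt{d/n}$, and fix $p_1=p_*$. This adds at most $2np_*^2\le d/10$ to the divergence, so the same argument applies. ∎

### C.4 Proof of Theorem 4

*The estimator.* Let $\eta=(10mn)^{-2}$ and $G=C\sqrt{\log(2mn)}$. Take an $\eta$-net $\mathcal N\subset\Theta$ with at most $(3/\eta)^d$ points. Give each pair of distinct net points a fixed order $(\theta,\theta')$.

Let $s_1(\xi)\le s_2(\xi)$ be the slopes of $\ell(\cdot,\xi)$, per unit length, over the first and last thirds of the segment from $\theta$ to $\theta'$. Clip them to $[-G,G]$ and divide by $G$. Use the results in place of $l(a,\xi)$ and $l(b,\xi)$ to form (2). The point $\theta$ wins if the answer is left, and $\theta'$ wins otherwise.

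Let $r(\theta)$ be the largest distance from $\theta$ to a point that beats it, or zero if there is none. Choose $\hat\beta$ to minimize $r$ over $\mathcal N$.

*Analysis.* Each slope is an average of directional subgradients, so $\|s_i\|_{\psi_2}\le1$. Clipping therefore changes its mean by at most $\eta$. Also, each $F_j$ is $1$-Lipschitz.

Let $\theta_0\in\mathcal N$ be within $\eta$ of $\theta^*$. Set $\Lambda=CV^2\log(2mn)$ and $\Delta_0=4G\Lambda R_d/\rho$. Note that $\Delta_0\ge\rho\Delta_0\ge4(mn)^{-1/2}$.

Consider an opponent at distance $\Delta\ge\Delta_0$ from $\theta_0$. By symmetry, assume that $\theta_0$ comes first. Every task has $\mathbb Es_1\ge-3\eta/\Delta$, and tasks in $S$ have $\mathbb E(s_2-s_1)\ge2\rho\Delta/3$. With $\epsilon=1/(2mn)$, this gives

$$\alpha_j\ge\frac12-\epsilon\quad(j\in[m]),\qquad p_j\ge\frac{2\rho\Delta/3-2\eta}{2G}\ge\Lambda R_d\quad(j\in S).$$

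The modified probabilities $(\alpha_j+2\epsilon,\ p_j,\ 1-\alpha_j-p_j)/(1+2\epsilon)$ satisfy the hypotheses of Theorem 5 with $\Lambda/2$. The true probability of any event is at most $(1+2\epsilon)^{mn}\le e$ times its modified probability. Since $\nu/n\le2V^2$, the point $\theta_0$ loses with probability at most $Ce^{-c\Lambda d/V^2}$.

A union bound over $\mathcal N$ gives $r(\theta_0)\le\Delta_0$ with probability at least $1-(2mn)^{-d}$. Then $r(\hat\beta)\le\Delta_0$ too. If $\hat\beta\ne\theta_0$, one of them beats the other, so $\|\hat\beta-\theta_0\|_2\le\Delta_0$. Finally, $\eta\le\Delta_0$ and $G\Lambda\lesssim\log^2(2mn)$. ∎

### C.5 Proof of Corollary 1

In part 1, the $v$-th term of the minimum in (4) is $vK^{-(1-\gamma2^{-v})/v}$. The exponents for $v$ and $v+1$ cross at $\gamma=2^{v+1}/(v+2)$, where both equal $-1/(v+2)$. These crossing points increase with $v$, which identifies $\phi$. The first term of $R_1$ is $n^{-1}K^{-1/2}$, and it is dominated because $\phi\le1/2$.

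Part 2 holds because $m^{2^{-v}}$ is smallest at $v=n$.

For part 3, we have $K\le1$. Put $y=\log_2\log_2(4+M)$. The choice $v=\lceil y+\log(1/K)\rceil$ bounds the minimum by $2ev\lesssim y+K^{-1/2}$. If this $v$ exceeds $n$, the claimed rate is already of order one.

Conversely, if $y$ is bounded, then $K^{-1/2}\gtrsim y$. If $y$ is large, terms with $v\ge y/2$ are at least $y/2$, and the others are at least $M^{2^{-v}/v}\ge2^{2^{y/2}/y}\ge y$. ∎

### C.6 Proof of Proposition 1

Let the first $k$ laws be uniform on $[-1/\rho,1/\rho]$, and the others uniform on $\{-2,2\}$. Then $\theta^*=0$. Let $h$ be the asserted bound.

The derivative $Y_j=f_j'(h)$ is an average of $n$ independent signs, with mean $\rho h$ for $j\le k$ and mean zero otherwise. Minimizing (1) over the $\theta_j$ leaves a convex function of $\beta$. Its derivative at $h$ is $W=\sum_j\max\{-\lambda,\min\{Y_j,\lambda\}\}$.

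If all signs were fair, $W$ and $Y_1$ would be symmetric with no atom larger than $1/2$. Each would then be negative with probability at least $1/4$.

The true law of $W$ is unchanged if $S$ is replaced by a uniformly random $k$-subset. Let $S'$ be an independent copy of that subset. The chi-square divergence of the resulting mixture from fair signs is

$$\mathbb E(1+\rho^2h^2)^{n|S\cap S'|}-1\le\exp\Big\{\frac{k^2}m\big(e^{n\rho^2h^2}-1\big)\Big\}-1.$$

Here we bounded the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4). For small $c$, this divergence is small, and so is the divergence $(1+\rho^2h^2)^n-1$ for the first task alone.

Hence $\{W<0\}$ and $\{Y_1<0\}$ each have probability at least $1/8$. Both events are decreasing in the signs, so by Harris's inequality their intersection has probability at least $1/64$.

On the intersection, every optimal center $\beta$ exceeds $h$. The function $f_1+\lambda|\cdot-\beta|$ then has negative derivative at $h$, so its minimizers exceed $h$ too. ∎

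### C.7 Proof of Proposition 2

Use the interval search of Section 2 with the following comparison rule. For a window $(a,a+h)$, average $[l(a+h,\xi)-l(a,\xi)]/h\in[0,H]$ over the first half of each dataset. Keep the tasks whose average is at least $\rho/2$. Answer left if the sum of $l(a,\xi)+l(a+h,\xi)$ over their remaining samples is non-negative.

By Chernoff's bound, except with probability $me^{-cn\rho/H}$, all of $S$ is kept and every kept task has expected average at least $\rho/4$. For a critical window, the terms of the sum then lie in $[-2,2]$. Their means have the correct sign and size at least $\rho h/4$. The conditional error probability is thus at most $e^{-ckn\rho^2h^2}$. Sum over the critical windows with $h\ge C\rho^{-1}\sqrt{t/(kn)}$, as in C.1. ∎

## D TECHNICAL LEMMAS

Let $N\sim\mathrm{Bin}(n,p)$ with $p\le1/2$, and put $x=np$. For $v\in[n]$, define

$$X_v=(N+1)^2\,\mathbf 1\{N\ge v\},\qquad Y_v=(N+1)(n-N)q\,\mathbf 1\{N\ge v-1\},\qquad e_v=\mathbb EX_v.$$

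**Lemma 1.** If $\nu\ge n+v^2$, then

$$\log\mathbb Ee^{X_v/(4\nu)}\le Ce_v/\nu,\qquad\log\mathbb Ee^{-W/\nu}\le-ce_v/\nu\quad\text{for }W\in\{X_v,Y_v\}.$$

*Proof.* We may assume $p>0$. Let $\pi=\mathbb P(N\ge v)$ and $z=v+x$. Stopping at the $v$-th success shows that, given $N\ge v$, the variable $N$ is stochastically at most $v+N'$, where $N'\sim\mathrm{Bin}(n,p)$. Thus

$$\mathbb E[(N+1)^r\mathbf 1\{N\ge v\}]\lesssim\pi z^r\qquad\text{for }r\le4.$$

Also $\mathbb E[N\mid N\ge v]\ge\max\{v,x\}$, so $e_v\asymp\pi z^2$.

The identity $(n-u)q\,\mathbb P(N=u)=(u+1)\mathbb P(N=u+1)$ gives

$$\mathbb EY_v=\mathbb E[N^2\mathbf 1\{N\ge v\}]\ge e_v/4,\qquad\mathbb EY_v^2\le2x\,\mathbb E[N^3\mathbf 1\{N\ge v\}]\lesssim\pi z^4.$$

Integrating Hoeffding's tail bound gives $\mathbb Ee^{(N-x)^2/n}\le3$.

*Case $x\le5\sqrt\nu$.* Here $z^2\lesssim\nu$. We have $(v+1+N')^2\le2(z+1)^2+2(N'-x)^2$. By $e^y-1\le ye^y$ and Cauchy–Schwarz,

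$$\mathbb Ee^{X_v/(4\nu)}-1\le\frac1{4\nu}(\mathbb EX_v^2)^{1/2}\big(\pi\,\mathbb Ee^{(v+1+N')^2/(2\nu)}\big)^{1/2}\lesssim\frac{\pi z^2}\nu.$$

Moreover, $\mathbb EW^2\lesssim\nu\,\mathbb EW$. For a small constant $\eta\in(0,1)$,

$$\mathbb Ee^{-W/\nu}\le1-\eta\,\mathbb EW/\nu+\eta^2\,\mathbb EW^2/\nu^2\le1-ce_v/\nu.$$

*Case $x>5\sqrt\nu$.* Here $v\le x/2$. Except with probability $2e^{-x/8}$, we have $x/2\le N\le3n/4$, and then $W\ge x^2/8$. In particular, $e_v\asymp x^2$. Since $x\le\nu$,

$$\mathbb Ee^{-W/\nu}\le3e^{-x^2/(8\nu)}\le e^{-x^2/(16\nu)}.$$

Finally, $\mathbb Ee^{X_v/(4\nu)}\le3e^{(x+1)^2/(2\nu)}\le e^{Cx^2/\nu}$. ∎

**Lemma 2.** If $p=\Lambda R_d\le1/2$ and $\Lambda\ge8$, then some $v\in[V]$ satisfies

$$ke_v\ge c\Lambda\max\{ndM^{2^{-v}},\ nd,\ V^2\}.$$

*Proof.* If $x\ge v$, then $e_v\ge x^2/2$, because $\mathbb P(N\ge\lfloor x\rfloor)\ge1/2$ (Kaas and Buhrman, 1980). If $x<v$, then $e_v\ge v^2\,\mathbb P(N=v)\ge v^2\big(x/(e^2v)\big)^v$.

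Let $y=nR_d=x/\Lambda$, and let $u$ attain the minimum in (4). Then

$$Ky^2\ge1,\qquad K(y/u)^u\ge M^{2^{-u}}.$$

We first find $v\in[n]$ with

$$ke_v\ge c\Lambda\max\{ndM^{2^{-v}},\ nd,\ v^2\}.\tag{12}$$

*Case $y\le u$.* Here $K\ge M^{2^{-u}}\ge K^{2^{-u}}$, so $M\ge K\ge1$. Whether $x\ge u$ or $x<u$, the bounds above give $e_u\ge c\Lambda u^2(y/u)^u$. Hence $ke_u\ge c\Lambda u^2\,ndM^{2^{-u}}$, and (12) holds with $v=u$.

*Case $y>u$.* Take $v=u+\lceil y\rceil\le3y\le x$. From $M^{2^{-u}}\le Ke^y$ we get

$$M^{2^{-v}}\le(Ke^y)^{2^{-\lceil y\rceil}}\le2\max\{K,1\}\le2Ky^2.$$

Now $ke_v\ge\Lambda^2ky^2/2=\Lambda^2nd\,Ky^2/2$ implies (12).

If $v>V$, then $V<n$, so $M^{2^{-V}}\le2$. Since $e_V\ge e_v$, we may replace $v$ by $V$ in (12).

It remains to replace $v^2$ by $V^2$. This is immediate if $v\ge V/2$. Otherwise, $2^{V-1}\le\log_2(4m)$ gives

$$ndM^{2^{-v}}\ge m^{2^{-v}}\ge\tfrac12\,2^{2^{V/2-1}}\gtrsim V^2.\qquad∎$$
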